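# Premature Convergence in Stochastic Trust-Region Policy Optimization: A Sharp Threshold in the Action Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a trust region method that learns the variance of a Gaussian policy from samples converges prematurely, that is, to a deterministic policy that is not stationary. We use no variance floor, entropy bonus or variance schedule. We show that sampling noise gives the entropy a drift of the order of the trust region radius, and we compute this drift. For small radii and large batches, joint maximization of the sampled model over the mean and variance avoids premature convergence on all smooth problems if and only if the action dimension is at least four. In dimensions one to three there are problems on which it reaches the optimum with probability zero, even if the batch size grows geometrically. Alternating the mean and variance updates prevents premature convergence in all dimensions. When the drift is positive, the joint method converges locally at the inverse square root of the number of samples. The linearized step of TRPO can converge prematurely in every dimension.

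## 1. Introduction

In continuous control, a policy is usually a Gaussian distribution whose mean and variance are learned together. The variance sets how much the agent explores. In trust region policy optimization (TRPO) [15] it also sets how far the mean can move, because the Kullback–Leibler (KL) constraint measures that move in standard deviations. If the variance decays too quickly, the mean stops at a point where the gradient is not zero.

This failure is well documented, and the proposed remedies include entropy constraints [13], decoupled updates [1] and covariance adaptation [6]. Zhao, Li and Wen [17] make two changes to TRPO. They solve the sampled subproblem more accurately, and they alternate between the mean and the variance. Their theorem for Gaussian policies uses exact expectations and assumes that the variance is bounded below. It therefore leaves open whether either change prevents the failure.

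Other analyses of the variance use exact gradients with entropy regularization [4, 18], or treat plain policy gradient steps [12, 14]. Han and Yang [7] study how the noise-to-signal ratio of the gradient estimate grows as the variance shrinks. For softmax policies, Mei et al. [11] show that sampled natural gradients can commit to a wrong action. We know of no convergence theorem for a sampled trust region method whose variance is learned without a floor, bonus or schedule.

In this paper, we prove such a theorem and find where it fails. We allow a general state space, a mean that is linear in given features, and one learned standard deviation $\sigma$. When $\sigma$ is small, the sampled model is mostly noise. Maximizing it over a KL ball of radius $\delta$ then changes $\log\sigma$ by about $\lambda\delta/n$ on average, where $n$ is the action dimension and $\lambda$ is an explicit Gaussian integral. This drift does not vanish as the batch grows. Its sign gives the following results for small $\delta$ and large batches.

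* The joint update avoids premature convergence on all problems exactly when $n\ge4$ (Theorem 3.7 and Corollary 4.1).
* The alternating update of [17] has $\lambda=1$ whatever the noise, and avoids premature convergence for every $n$ (Theorem 3.7).
* Near a nondegenerate maximizer, a positive drift keeps both $\sigma^2$ and the optimality gap at order $N^{-1/2}$, where $N$ is the batch size. A negative drift makes convergence to the maximizer a null event (Theorem 3.9).
* The guarantee fails for the TRPO step in every dimension (Proposition 4.2).

Two ideas come from evolution strategies. One is to test a variance update on pure noise [8]. The other is to combine the objective and the step size in one potential [2].

This paper is organized as follows. Section 2 describes the model and the update rules. Section 3 computes the drift and proves the convergence results. Section 4 gives the examples that show sharpness.

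## 2. Preliminaries

### 2.1. Notations

Consider a discounted Markov decision process $(\mathcal S,\mathbb R^n,P,r,\rho_0,\gamma)$ and the policies
$$\pi_\theta(\cdot|s)=\mathcal N(\Theta\phi(s),\sigma^2I),\qquad \theta=(\Theta,\sigma)\in\mathbb R^{n\times m}\times(0,\infty).$$
One-hot features $\phi$ give the tabular mean of [17]. Let $\eta(\theta)=(1-\gamma)\mathbb E\sum_t\gamma^tr(s_t,a_t)$. Let $\rho_\theta$ be the discounted state distribution, normalized to mass one, and let $Q_\theta$ and $A_\theta$ be the action value and advantage functions. The performance difference identity [9] reads
$$\eta(\theta')-\eta(\theta)=\mathbb E_{s\sim\rho_{\theta'},\,a\sim\pi_{\theta'}}A_\theta(s,a).\tag{2.1}$$

**Assumption 1.** The reward and the features are bounded, and $\mathbb E_{\rho_0}\phi\phi^T\succ0$. The maps $a\mapsto r(s,a)$ and $a\mapsto P(\cdot|s,a)$, the latter in total variation, have first and second derivatives that are bounded and uniformly continuous, uniformly in $s$.

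It follows that $Q_\theta(s,\cdot)$ and its first two derivatives are uniformly bounded, and that $\rho_\theta$ is Lipschitz in $\theta$. Writing $a=\Theta\phi(s)+\sigma z$ with $z\sim\mathcal N(0,I)$ extends $\eta$ to all real $\sigma$. The extension is even in $\sigma$, and is $C^2$ with bounded derivatives.

Put $D(\theta)=|\nabla_\Theta\eta(\theta)|$ and $\bar\sigma=\min(\sigma,1)$. A sequence *converges prematurely* if it tends to a point $(\Theta_\infty,0)$ with $D(\Theta_\infty,0)>0$.

The constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the problem. Other dependencies are shown by subscripts or stated. The symbol $\Delta$ denotes the change in one iteration, and one-step expectations are conditional on the past.

### 2.2. The optimization model

**Assumption 2.** At $\theta$, a batch consists of $N$ fresh independent triples $(s,a,\hat A)$ with $s\sim\rho_\theta$, $a\sim\pi_\theta(\cdot|s)$ and $\hat A=A_\theta(s,a)+\xi$. The mean $\mathbb E[\xi|s,a]$ does not depend on $a$, and $\mathbb E[\xi^4|s,a]\le C$. The second moment $v_\theta(s,a)=\mathbb E[\xi^2|s,a]$ is at least $c$, and is uniformly continuous in $(\theta,a)$, uniformly in $s$.

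This allows an inexact state baseline. The matrix $F=\mathbb E_{\rho_\theta}\phi\phi^T$ satisfies $cI\preceq F\preceq CI$. Put $\tilde\phi=F^{-1/2}\phi$ and $\tau=(2n)^{-1/2}$. We describe a trial policy by $\zeta=(x,y)\in\mathbb R^{n\times m}\times\mathbb R$, where
$$\Theta'=\Theta+\sigma xF^{-1/2},\qquad \sigma'=\sigma e^{\tau y}.$$
In these coordinates the averaged divergence $\mathbb E_{\rho_\theta}D_{KL}(\pi_\theta\|\pi_{\theta'})$ does not depend on $\theta$. It equals
$$K(\zeta)=n\Big(\tau y+\frac{e^{-2\tau y}-1}{2}\Big)+\frac{e^{-2\tau y}|x|^2}{2}=\frac{|\zeta|^2}2+K_3(\zeta)+O(|\zeta|^4),$$
where $K_3(\zeta)=-\tau(y^3/3+y|x|^2)$. The importance weight is
$$w_\zeta(s,z)=\exp\Big(-n\tau y+\tfrac12|z|^2-\tfrac12e^{-2\tau y}|z-x\tilde\phi(s)|^2\Big).$$
Up to a constant, the sampled model is $\hat L(\zeta)=N^{-1}\sum_i\hat A_i\,(w_\zeta(s_i,z_i)-1)$. Its expectation $\ell(\zeta)$ has the same gradient as $\eta$ at $\zeta=0$. The subproblem is
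$$\max_\zeta\ \hat L(\zeta)\quad\text{s.t.}\quad K(\zeta)\le\delta.\tag{2.2}$$
We write $h=\sqrt{2\delta}$. For small $\delta$, every feasible point has $|\zeta|\le2h$.

### 2.3. Related algorithms

There are three ways to obtain a step $\hat\zeta=(\hat x,\hat y)$ from (2.2).

* The *joint rule* takes a maximizer of (2.2).
* The *alternating rule* of [17] first maximizes $\hat L(x,0)$ subject to $K(x,0)\le\delta$. It then maximizes $\hat L(\hat x,y)$ subject to $K(\hat x,y)\le\delta$. For this rule we assume $nm\ge2$.
* The *TRPO step* linearizes the model in $(\Theta,\log\sigma)$ and uses the quadratic part of $K$. This gives $\hat\zeta=h\nabla\hat L(0)/|\nabla\hat L(0)|$.

Ties are broken in any measurable way.

## 3. A Trust Region Method with Learned Variance

### 3.1. Algorithmic Framework

**Algorithm 1.** Given $\theta_0$, a radius $\delta$ and batch sizes $N_k$, repeat for $k=0,1,\dots$:

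1. Draw a batch of size $N_k$ at $\theta_k$.
2. Compute $\hat\zeta$ by the joint or the alternating rule.
3. Let $\theta_{k+1}$ be the policy with coordinates $\hat\zeta$.

Two signal-to-noise ratios govern a step. They belong to the variance and to the mean, respectively:
$$U=\sqrt N\sigma^2,\qquad B=\sqrt N\sigma D(\theta).$$
Put $v(s)=v_\theta(s,\Theta\phi(s))$ and $\bar v=\mathbb E_{\rho_\theta}v$, and define
$$\Omega_\theta=\mathbb E_{\rho_\theta}[v\,\tilde\phi\tilde\phi^T]/\bar v,\qquad b=\sqrt{N/\bar v}\;\nabla_x\ell(0).$$
Then $|b|\asymp B$ and $cI\preceq\Omega_\theta\preceq CI$, and $\Omega_\theta$ is continuous up to $\sigma=0$. If the noise level is the same in all states, then $\Omega_\theta=I$.

### 3.2. Theoretical Analysis

#### 3.2.1. The drift of the entropy

**Definition 3.1 (Drift coefficient).** Let $g=(g_x,g_y)$, where $g_x-b$ has independent $\mathcal N(0,\Omega)$ rows and $g_y\sim\mathcal N(0,1)$ is independent of $g_x$. Put
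$$p=\frac{g_y^2}{|g|^2},\qquad q=\frac{\operatorname{tr}(g_x\Omega g_x^T)}{|g|^2},\qquad \lambda(\Omega,b)=\mathbb E\Big[1-\tfrac23p^2-2pq\Big].$$

The function $\lambda$ is continuous. It tends to $1$ as $|b|\to\infty$, uniformly for $\Omega$ in compact sets.

We first locate the maximizer of a smooth function over a small KL ball. Below, $\|\cdot\|$ is the $C^3$ norm on a fixed small ball $|\zeta|\le h_0$.

**Lemma 3.2.** Let $f$ be $C^3$ on this ball, with second and third derivatives bounded by $X$. Suppose $g=\nabla f(0)\ne0$, and put $W=\nabla^2f(0)$, $u=g/|g|$ and $\kappa=1+X/|g|$. If $h\kappa\le c$, every maximizer of $f$ on $\{K\le\delta\}$ satisfies
$$\hat\zeta=hu+h^2\psi+O(h^3\kappa^2),\qquad \psi=(I-uu^T)\frac{Wu}{|g|}-\nabla K_3(u)+2K_3(u)u.$$

*Proof.* The gradient of $f$ does not vanish on the feasible set. Hence $K(\hat\zeta)=\delta$, and $\nabla f(\hat\zeta)$ is a positive multiple of $\nabla K(\hat\zeta)$. This gives $\hat\zeta=hu+h^2\psi'$ with $\psi'=O(\kappa)$.

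Let $\Pi=I-uu^T$. Up to $O(h^2\kappa^2)$, the unit vectors along the two gradients are $u+h\Pi Wu/|g|$ and $u+h\Pi(\psi'+\nabla K_3(u))$. Equating them determines $\Pi\psi'$ up to $O(h\kappa^2)$. The constraint gives $u^T\psi'=-K_3(u)+O(h\kappa^2)$. The formula follows from $u^T\nabla K_3(u)=3K_3(u)$. ∎

The next lemma splits the sampled model into signal and noise.

**Lemma 3.3.** The function $f=\sqrt{N/\bar v}\,\hat L$ has the form
$$f=\langle b,x\rangle+R+\Xi_N+\Xi_N',$$
where $R$ is deterministic, $\|R\|\le C\sqrt N\bar\sigma^2$, $\mathbb E\|\Xi_N\|^4\le C$ and $\mathbb E\|\Xi'_N\|^4\le C\bar\sigma^4$.

Every sequence with $N\to\infty$ and $\sigma\to0$ has a subsequence along which $\Omega_\theta\to\Omega$ and $\Xi_N$ converges in law in $C^3$ to a centered Gaussian process $\Xi$. The vector $g^0=\nabla\Xi(0)$ has the law in Definition 3.1 with $b=0$, and
$$\mathbb E[\Xi(\zeta)\,|\,g^0]=\langle g^0_x,x\rangle+\tau g^0_y\big(\operatorname{tr}(x\Omega x^T)+n(e^{2\tau y}-1)\big).\tag{3.1}$$

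*Proof.* Choose $l$ so that the Sobolev space $H^l$ of the ball embeds in $C^3$. For small $h_0$, the derivatives of $w_\zeta$ up to order $l+1$ are bounded by $Ce^{|z|^2/16}$, which has a finite fourth moment. Also
$$\mathbb E_z[z(w_\zeta-1)]=x\tilde\phi,\qquad \mathbb E_z[(|z|^2-n)(w_\zeta-1)]=|x\tilde\phi|^2+n(e^{2\tau y}-1).\tag{3.2}$$

Let $R=\sqrt{N/\bar v}\,\ell-\langle b,x\rangle$. For $\sigma\le1$, expand $Q_\theta(s,\Theta\phi+\sigma z)$ to first order, with remainder $O(\sigma^2|z|^2)$. By (3.2) the linear term contributes a linear function of $x$, which gives the bound on $R$. For $\sigma>1$ the bound holds because $Q_\theta$ is bounded.

Let $\Xi_N=(N\bar v)^{-1/2}\sum_i\xi_i(w_\zeta(s_i,z_i)-1)$. Its terms are centered by Assumption 2. Let $\Xi_N'$ be the corresponding centered sum with $A_\theta$ in place of $\xi$, and note that $|A_\theta|\le C\bar\sigma(1+|z|)$. Both are normalized sums of independent centered vectors in the Hilbert space $H^{l+1}$, and the moment bounds follow. In particular $\Xi_N$ is tight in $H^l$.

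Pass to a subsequence along which the law of the bounded vector $(\tilde\phi(s),v(s))$ converges. Since $\sigma\to0$, we may replace $v_\theta(s,a)$ by $v(s)$ in the covariance of $\Xi_N$. Lyapunov's central limit theorem then gives a Gaussian limit with covariance $\lim\mathbb E[(v/\bar v)(w_\zeta-1)(w_{\zeta'}-1)]$.

At $\zeta=0$ we have $\nabla w=(z\tilde\phi^T,\ \tau(|z|^2-n))$, which identifies the law of $g^0$. By (3.2), the covariances of $\Xi(\zeta)$ with $g^0_x$ and $g^0_y$ are $x\Omega$ and the coefficient of $g^0_y$ in (3.1). Gaussian regression gives (3.1). ∎

We can now compute the drift.

**Lemma 3.4.** For every small $\delta$ there are $c_0>0$ and $\bar N$, depending on $\delta$, such that the following hold for $N\ge\bar N$.

1. For the joint rule, if $U\le c_0(1+B)$, then $|\mathbb E\Delta\log\sigma-\lambda(\Omega_\theta,b)\,\delta/n|\le C\delta^{9/8}$.
2. For the alternating rule, if $U\le c_0$, then $|\mathbb E\Delta\log\sigma-\delta/n|\le C\delta^{9/8}$.

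*Proof.* Fix $\delta$. It suffices to bound the limit superior of the error along sequences with $N\to\infty$ and $U/(1+B)\to0$ in case 1, or $U\to0$ in case 2. Since $D$ is bounded, $\sigma\to0$ along such a sequence. Pass to a subsequence as in Lemma 3.3 along which $b$ converges or $|b|\to\infty$. Define $g,W,X,u,\kappa,\psi$ from $f$ as in Lemma 3.2. Recall that $\Delta\log\sigma=\tau\hat y$ and $\tau^2h^2=\delta/n$.

*Case 1 with $|b|\to\infty$.* In probability, $\kappa\to1$, $W/|g|\to0$ and $u_y\to0$. Since $-\partial_yK_3(u)=\tau$, Lemma 3.2 gives $\hat y=\tau h^2+O(h^3)$ with probability tending to one. As $|\hat y|\le2h$ and $\lambda\to1$, the claim follows.

*Case 1 with $b$ convergent.* Now $U\to0$, so $\limsup\mathbb EX^4\le C$. The pair $(g,W)$ converges in law to $(g^0+(b,0),\nabla^2\Xi(0))$. Let $\bar\psi$ be $\psi_y$ truncated to $[-1/h,1/h]$. Lemma 3.2 and $|\hat y|\le2h$ give
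$$|\hat y-hu_y-h^2\bar\psi|\le Ch\min(1,h^2\kappa^2).$$
The limit of $g$ has a bounded density in dimension at least two. Splitting on the event $X>h^{-1/3}$, we obtain
$$\limsup\mathbb E\min(1,h^2\kappa^2)\le Ch^{4/3}\log(1/h).$$

In the limit, $\mathbb Eu_y=0$ by symmetry. Moreover $W$ is a linear function of $g^0$ plus an independent Gaussian, so $\mathbb E|\psi|^{3/2}\le C$. Removing the truncation therefore changes $\mathbb E\bar\psi$ by $O(h^{1/2})$.

By (3.1), the conditional mean of $\frac12\zeta^TW\zeta$ given $g$ is $\tau g_y(\operatorname{tr}(x\Omega x^T)+y^2)$. The three terms of $\psi_y$ thus give
$$\mathbb E[\psi_y|g]=2\tau p(1-p-q)+\tau-2\tau\big(\tfrac13p^2+p(1-p)\big)=\tau\big(1-\tfrac23p^2-2pq\big).\tag{3.3}$$
Hence $\mathbb E\hat y=\tau h^2\lambda+O(h^{9/4})$ in the limit.

*Case 2.* Again $\limsup\mathbb EX^4\le C$, and $g_y$ tends to $\mathcal N(0,1)$ in law. If $|g_x|>ChX$, then $|\hat x|=h$. In that case $K(\hat x,\cdot)$ is convex and equals $\delta$ at $y=0$. The feasible values of $y$ form an interval
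$$[0,y_+],\qquad y_+=2\tau h^2+O(h^4).\tag{3.4}$$
If also $|g_y|>ChX$, then $\partial_yf$ has the sign of $g_y$ on the feasible set, so $\hat y=y_+\mathbf 1\{g_y>0\}$.

Split on $X>h^{-1/3}$ as before, and use $nm\ge2$. The limiting probabilities that the two conditions fail are $O(h^{4/3})$ and $O(h^{2/3})$. Their contributions to $\mathbb E\hat y$ are $O(h^{7/3})$ and $O(h^{8/3})$. Thus $\mathbb E\hat y=\tau h^2+O(h^{9/4})$ in the limit. ∎

The next lemma determines the sign of the drift.

**Lemma 3.5.** If $n\ge4$, then $\inf_{\theta,b}\lambda(\Omega_\theta,b)>0$. For every $n$, $\lambda(I,b)\ge1/4$.

*Proof.* Let $\omega$ be the largest eigenvalue of $\Omega$, so that $q\le\omega(1-p)$. If $\omega\le1/3$, the integrand of $\lambda$ is at least $1/3$. Otherwise $\frac23p^2+2pq\le2\omega p$.

Project each row of $g_x$ on the top eigenvector of $\Omega$. This shows that $|g_x|^2$ stochastically dominates $\omega\chi$, where $\chi$ is a chi-square variable with $n$ degrees of freedom. Hence
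$$\lambda\ge1-\mathbb E\frac{2g_y^2}{\chi+g_y^2/\omega}>1-2\,\mathbb E\frac1\chi=1-\frac2{n-2}\ge0.$$
The first lower bound is decreasing in $\omega$, and $\omega\le C$, so it is uniform.

If $\Omega=I$, then $q=1-p$ and the integrand is $1-2p+\frac43p^2\ge\frac14$. ∎

#### 3.2.2. Global convergence

We next bound the improvement of the total expected reward.

**Lemma 3.6.** For small $\delta$, both rules satisfy $|\Delta\eta|\le Ch(\sigma D+\bar\sigma^2)$ and
$$\mathbb E\Delta\eta\ge ch\sigma D-Ch^2\bar\sigma^2-Ch/\sqrt N.$$
For the joint rule, $D$ may be replaced by $|\nabla\eta|$ in the second bound.

*Proof.* For a feasible step, $\rho_\theta$ changes by $O(h\bar\sigma)$ in total variation. At each state, $\mathbb E_{\pi_{\theta'}}A_\theta=O(h\bar\sigma)$. So (2.1) gives $|\Delta\eta-\ell(\hat\zeta)|\le Ch^2\bar\sigma^2$. By Lemma 3.3,
$$\|\ell-\langle\nabla_x\ell(0),x\rangle\|\le C\bar\sigma^2,\qquad\mathbb E\|\hat L-\ell\|\le C/\sqrt N.\tag{3.5}$$
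The first claim follows.

Let $\zeta^c$ be the step of length $h/2$ along $(\nabla_x\ell(0),0)$. Both rules give $\hat L(\hat\zeta)\ge\hat L(\zeta^c)$. Since $\hat L-\ell$ vanishes at $0$, we get $\mathbb E\ell(\hat\zeta)\ge\ell(\zeta^c)-Ch/\sqrt N$. Finally, $\ell(\zeta^c)\ge ch\sigma D-Ch^2\bar\sigma^2$.

For the joint rule, take $\zeta^c$ along $\nabla\ell(0)$, whose norm is of order $\sigma|\nabla\eta|$. ∎

**Theorem 3.7 (Convergence).** Suppose that Assumptions 1–2 hold. Use the alternating rule, or use the joint rule with $n\ge4$ or with $\Omega_\theta\equiv I$. For every small $\delta$ there is $\bar N$ such that, for every $\theta_0$ and all batch sizes $N_k\ge\bar N$, the following hold almost surely.

1. $\liminf_kD(\theta_k)\le C\sqrt\delta$.
2. If $\sigma_k\to0$, then $\liminf_kD(\theta_k)=0$.

In particular, premature convergence has probability zero.

*Proof.* By Lemmas 3.4 and 3.5, $\mathbb E\Delta\log\sigma\ge c_1\delta$ whenever $U\le c_0$. For the joint rule this also holds whenever $U\le c_0B$. Fix $\epsilon>0$ and a large constant $C_1$. Consider iterates with
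$$D\ge\max(\epsilon,\,C_1h\bar\sigma).\tag{3.6}$$
By Lemma 3.6, there is $B_0$ such that $\mathbb E\Delta\eta\ge ch\sigma\epsilon$ when $B\ge B_0$.

We claim that $\mathbb E\Delta\log\sigma\ge-C_{\epsilon,\delta}\,\sigma$ under (3.6).

For the joint rule, either $U\le c_0B$ and the drift is positive, or $\sigma=DU/B>c_0\epsilon$. In the second case the claim follows from $|\Delta\log\sigma|\le Ch$.

For the alternating rule, we may assume $U>c_0$. By (3.4), $\sigma$ can decrease only if $\nabla_x\hat L(x,0)=0$ for some $|x|<h$. By (3.5) and (3.6), $|\nabla_x\ell(x,0)|\ge c\sigma D$ there. Markov's inequality and (3.5) bound the probability of a decrease by
$$\frac CB=\frac{C\sigma}{UD}\le\frac{C\sigma}{c_0\epsilon}.$$
This proves the claim.

Put $\Phi=\log\sigma+M\eta$. For $M$ large, depending on $\epsilon$ and $\delta$, we obtain $\mathbb E\Delta\Phi\ge\sigma$ when $B\ge B_0$.

If $B<B_0$, then $U\le B_0\sigma/\epsilon$. Hence there is $\sigma_1=\sigma_1(\epsilon,\delta)\le c_1\delta/2$ such that $\sigma\le\sigma_1$ implies $U\le c_0$ and $M|\Delta\eta|\le c_1\delta/2$. Again $\mathbb E\Delta\Phi\ge\sigma$.

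Let $\mathcal R$ be the set of pairs $(\theta,N)$ that satisfy (3.6) and have $B\ge B_0$ or $\sigma\le\sigma_1$. Since $A_\theta$ is bounded, $\sigma D\le C$, so $\Phi$ is bounded above on $\mathcal R$. Start at any time and stop on leaving $\mathcal R$. Then $\Phi$ is a submartingale that is bounded above, so it and its compensator converge almost surely.

On the event that $\mathcal R$ is never left, convergence of the compensator gives $\sum_k\sigma_k<\infty$. Convergence of $\Phi$ and boundedness of $\eta$ give $\inf_k\sigma_k>0$. These are incompatible. Therefore the iterates lie outside $\mathcal R$ infinitely often.

For part 1, take $\epsilon=C_1h$. Choose $\bar N$ so large that $D\ge\epsilon$ and $B<B_0$ imply $\sigma\le\sigma_1$. Then $\mathcal R=\{D\ge\epsilon\}$.

For part 2, if $\sigma_k\to0$, then for large $k$ membership in $\mathcal R$ is equivalent to $D\ge\epsilon$. Apply this to every rational $\epsilon>0$. ∎

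#### 3.2.3. Collapse and local rate

From now on we use the joint rule. A deterministic schedule is *admissible* if
$$\bar N\le N_k\le N_{k+1}\le(1+c_\delta)N_k,$$
where $\bar N$ is large and $c_\delta>0$ is small, both depending on $\delta$. Constant, polynomial and slowly geometric schedules are included. We write $J=U+B$.

**Theorem 3.8 (Collapse).** Suppose that Assumptions 1–2 hold and $\lambda(\Omega_{\bar\theta},0)<0$ at $\bar\theta=(\bar\Theta,0)$. There is $\epsilon_0>0$ with the following property. For every small $\delta$ and every $\alpha\in(0,1)$, there are $H,\epsilon>0$ such that, for any admissible schedule, $|\Theta_0-\bar\Theta|\le\epsilon_0$ and $J_0\le\epsilon$ imply
$$\mathbb P\Big(\sigma_k\le H\sigma_0e^{-c\delta k}\text{ for all }k,\quad\sum_k|\Theta_{k+1}-\Theta_k|\le H\sigma_0\Big)\ge1-\alpha.$$

*Proof.* By Lemma 3.4 and continuity, there are $\epsilon_0$ and $j_\delta>0$ such that $\mathbb E\Delta\log\sigma\le-2c_1\delta$ whenever $|\Theta-\bar\Theta|\le2\epsilon_0$ and $J\le j_\delta$. Let $T$ be the first time one of these conditions fails.

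The increments of $\log\sigma$ are bounded. So for small $\nu>0$, the process $(\sigma_ke^{c_1\delta k})^\nu$ stopped at $T$ is a supermartingale. By the maximal inequality, with probability at least $1-\alpha$,
$$\sigma_k\le H\sigma_0e^{-c_1\delta k}\qquad\text{for all }k\le T.$$
Since $|\Delta\Theta|\le Ch\sigma$, after enlarging $H$ the path length up to $T$ is at most $H\sigma_0$.

The function $D$ is Lipschitz, so $D(\theta_k)\le D(\theta_0)+CH\sigma_0$. If $1+c_\delta\le e^{c_1\delta}$, it follows that $J_k\le CH^2J_0$ for $k\le T$. For small $\epsilon$, neither condition can fail on this event, so $T=\infty$. ∎

Call $\theta^*=(\Theta^*,0)$ a *nondegenerate maximizer* if $\nabla\eta(\theta^*)=0$ and $\nabla^2\eta(\theta^*)\prec0$. Put $\mathcal E(\theta)=\eta(\theta^*)-\eta(\theta)$. We now show that the drift decides whether such a point is reached.

**Theorem 3.9.** Suppose that Assumptions 1–2 hold and $\theta^*$ is a nondegenerate maximizer. There is a neighborhood $\mathcal U$ of $\theta^*$ such that the following hold for every small $\delta$ and every admissible schedule. Let $T$ be the exit time from $\mathcal U$.

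1. Suppose $\inf_b\lambda(\Omega_{\theta^*},b)>0$, as is the case when $n\ge4$. Then there is $\nu=\nu(\delta)>0$ such that, for all $t\ge1$,
$$\limsup_k\ \mathbb P\Big(k<T\text{ and }\Big[\mathcal E(\theta_k)>\frac t{\sqrt{N_k}}\text{ or }\sigma_k^2<\frac1{t\sqrt{N_k}}\Big]\Big)\le C_\delta t^{-\nu}.$$
If also $N_k\ge N_0(1+c_\delta/2)^k$, $|\Theta_0-\Theta^*|\le\sigma_0$ and $N_0\ge\sigma_0^{-4}$, then $T=\infty$ and $\theta_k\to\theta^*$ with probability at least $1-C_\delta\sigma_0^\nu$.

2. Suppose $\lambda(\Omega_{\theta^*},0)<0$. Then, almost surely, a trajectory that eventually stays in $\mathcal U$ converges prematurely. In particular $\mathbb P(\theta_k\to\theta^*)=0$ for every $\theta_0$.

For the geometric schedule in part 1, the total number of samples is $O_\delta(N_k)$. The gap therefore decays as the inverse square root of that number. This is the order of the minimax rate for noisy derivative-free optimization of smooth strongly concave functions [16].

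*Proof.* The Hessian at $\theta^*$ has no mixed block, because $\eta$ is even in $\sigma$. Near $\theta^*$ we thus have
$$\sqrt{\mathcal E}\asymp|\nabla\eta|\asymp D+\sigma\asymp|\theta-\theta^*|.\tag{3.7}$$
Let $\mathcal U$ be a small ball such that (3.7) holds on the ball of twice its radius. Put $G=\sqrt N\mathcal E$. Then $U\le CG$ and $J\asymp\sqrt{UG}\le CG$. With $N$ held fixed, Lemma 3.6 gives
$$|\Delta G|\le ChJ,\qquad\mathbb E\Delta G\le-chJ+Ch.\tag{3.8}$$
For $M\ge1$, define
$$\mathcal V=(M+1)\log(1+G)-\log U.$$
Its increments are bounded, and $e^{\mathcal V}\ge\max\{c(1+G)^M,\,1/U\}$. By concavity, $\mathbb E\Delta\log(1+G)\le\mathbb E\Delta G/(1+G)$.

*Part 1.* Shrink $\mathcal U$ so that $\lambda(\Omega_\theta,b)\ge c$ on it. There are two cases.

If $U>c_0(1+B)$, then $J\ge cc_0G$. For large $G$, (3.8) gives $\mathbb E\Delta\log(1+G)\le-cc_0h$. Since $|\Delta\log U|\le Ch$, we can fix $M$ so that $\mathbb E\Delta\mathcal V\le-\delta$ in this case for all large $G$.

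If $U\le c_0(1+B)$, Lemma 3.4 gives $\mathbb E\Delta\log U\ge2c_1\delta$. By (3.8), the first term of $\mathcal V$ has drift at most
$$C(M+1)h\,\frac{\min(1,J)}{1+G}.$$
This is below $c_1\delta$ if $G\ge\bar G$ with $\bar G$ large. It is also below $c_1\delta$ if $G\le\bar G$ and $U\le\underline U$, with $\underline U\le c_0$ small.

Thus $\mathbb E\Delta\mathcal V\le-c\delta$ outside the set $\{G\le\bar G,\ U\ge\underline U\}$, on which $\mathcal V$ is bounded. Increasing $N$ by a factor of at most $1+c_\delta$ adds at most $(M+1)c_\delta$ to $\mathcal V$. So the negative drift persists for small $c_\delta$.

As in [5], a second-order expansion of the exponential gives $\nu>0$ and $\beta<1$ such that $\mathbb E[e^{\nu\mathcal V_{k+1}}|\mathcal F_k]\le\beta e^{\nu\mathcal V_k}+C_\delta$ on $\{k<T\}$. Hence
$$\mathbb E[e^{\nu\mathcal V_k};\,k\le T]\le\beta^ke^{\nu\mathcal V_0}+C_\delta.\tag{3.9}$$
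Markov's inequality proves the first assertion.

Under the additional conditions, $G_0\asymp U_0\ge1$, so $e^{\mathcal V_0}\le C_\delta U_0^M$. For any $\epsilon>0$, (3.9) then gives
$$\sum_k\mathbb P\big(k\le T,\ \mathcal E(\theta_k)\ge\epsilon\big)\le C_\delta U_0^{\nu M}\sum_k(\epsilon\sqrt{N_k})^{-\nu M}\le C_\delta(\sigma_0^2/\epsilon)^{\nu M}.$$
Since $\mathcal E(\theta_T)\ge c$, this bounds $\mathbb P(T<\infty)$. The Borel–Cantelli lemma gives convergence on $\{T=\infty\}$.

*Part 2.* Shrink $\mathcal U$ to radius at most $\epsilon_0/2$, with $\epsilon_0$ from Theorem 3.8. We proceed in three steps.

*Step 1: the signal is bounded infinitely often.* If $J$ is large, then $G$ is large. If also $U\le c_0(1+B)$, then $|b|$ is large and $\lambda\ge1/2$. The argument of part 1 therefore gives $\mathbb E\Delta\mathcal V\le-c\delta$ on $\mathcal U\cap\{J>\bar J\}$, for some $\bar J=\bar J(\delta)$. As $\mathcal V$ is bounded below, a trajectory that eventually stays in $\mathcal U$ has $J_k\le\bar J$ infinitely often, almost surely.

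*Step 2: noise can steer the step.* We claim that for every $J'$ there is $p_*>0$ with the following property. If $J\le J'$, $N$ is large and $u^*$ is a unit vector, then
$$\mathbb P\big(|\hat\zeta-hu^*|\le C_2h^2\big)\ge p_*,\tag{3.10}$$
where $C_2$ does not depend on $J'$ or $\delta$.

If not, take a violating sequence and pass to the limit in Lemma 3.3, with $u^*$ convergent. Let $\varphi$ be the right side of (3.1) at $g^0=u^*$. Then $\nabla\varphi(0)=u^*$ and $\|\varphi\|\le C$. Every multiple $t\varphi$ lies in the Cameron–Martin space of $\Xi$, and hence in its support. So the event $\|\Xi_N-t\varphi\|<1$ has probability bounded away from zero along the sequence.

The other terms of $f$ have norm at most $CJ'+1$ with probability tending to one. For $t$ large, these two events give $|u-u^*|\le h$ and $\kappa\le C$. Lemma 3.2 then gives the event in (3.10), a contradiction.

*Step 3: steering into a collapse.* Start from an iterate $(\Theta,\sigma)\in\mathcal U$ with $J\le\bar J$. Choose a unit matrix $E$ with $\langle\Theta-\Theta^*,E\rangle\ge0$.

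First prescribe $j$ steps with $u^*$ proportional to $(EF^{1/2},0)$. If $jh^2$ is small, they keep the standard deviation in $[\sigma/2,2\sigma]$. They increase $\langle\Theta-\Theta^*,E\rangle$ by at least $cjh\sigma$.

Then prescribe $i$ steps with $u^*=(0,-1)$. Each multiplies the standard deviation by at most $e^{-\tau h/2}$. Together they move $\Theta$ by at most
$$\frac{Ch^2\sigma}{1-e^{-\tau h/2}}\le C_3h\sigma.$$
Fix $j$, independently of $\delta$, so that $\langle\Theta-\Theta^*,E\rangle\ge2h\sigma$ at the end.

Along these steps $D$ increases by at most $C\sigma$. For small $c_\delta$, it follows that $J\le C\bar J$ throughout, and $J\le C\bar Je^{-\tau hi/4}$ at the end. Now fix $i=i(\delta)$ so large that Theorem 3.8 applies with $\alpha=1/2$ and a remaining path length of at most $h\sigma$.

By (3.10), with conditional probability at least $p_*^{\,i+j}/2$ the iterates converge to some $(\Theta_\infty,0)$ with $\Theta_\infty\ne\Theta^*$. For $\bar N$ large, $\sigma$ is small, so this limit lies where (3.7) holds. It is therefore not stationary.

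By Step 1, the conditional probability of premature convergence is at least this constant infinitely often. Lévy's zero–one law completes the proof. ∎

## 4. Examples

### 4.1. A rare noisy state

**Corollary 4.1 (Threshold).** The following are equivalent.

1. $n\ge4$.
2. For every problem with action dimension $n$ that satisfies Assumptions 1–2, and every small $\delta$, there is $\bar N$ such that the joint rule with $N_k\ge\bar N$ almost surely avoids premature convergence from every initial policy.

For $n\le3$ there is a two-state problem with a unique optimal policy on which, for every small $\delta$ and every admissible schedule, the joint rule converges to that policy with probability zero from every start.

*Proof.* Theorem 3.7 gives one implication. For $n\le3$, take two states with one-hot features, $P(\cdot|s,a)=\rho_0$, and $r(s,a)=-|a|^2/(1+|a|^2)$. Give the first state probability $1/(2\omega-1)$, where $\omega>1$. Let $\xi$ be centered Gaussian, with variance $\omega$ in the first state and $1/2$ in the second. Then $\bar v=1$ and $\Omega_\theta\equiv\operatorname{diag}(\omega,1/2)$.

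Let $\chi$ and $\chi'$ be independent chi-square variables with $n$ degrees of freedom. At $b=0$,
$$pq\ge\frac{g_y^2\,\omega^2\chi}{(g_y^2+\omega\chi+\chi'/2)^2}\longrightarrow\frac{g_y^2}{\chi}\qquad(\omega\to\infty).$$
The expectation of $1/\chi$ is $1$ for $n=3$ and infinite for $n\le2$. By Fatou's lemma, $\lambda(\Omega,0)\le1-2\,\mathbb E[pq]<0$ for large $\omega$.

Theorem 3.8 now gives premature convergence with probability close to one, from any non-stationary $\Theta_0$ and small enough $\sigma_0$. Theorem 3.9 applies to the optimum $\theta^*=(0,0)$. ∎

On this problem the alternating rule almost surely does not converge prematurely, by Theorem 3.7. The alternation proposed in [17] thus removes a failure that larger batches do not remove.

### 4.2. The TRPO step

For the TRPO step, $\Delta\log\sigma=\tau hu_y$ has mean zero in the Gaussian limit. Its drift is then decided by the skewness of the noise. The bias of normalized steps under asymmetric noise is known for sign methods [10]. Here it drives the variance to zero.

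**Proposition 4.2.** Let $n\ge1$, and consider any one-state problem with $\phi=1$ that satisfies Assumption 1. Let $\xi$ be independent of the action, with a fixed law that has a density, mean zero, variance one, third moment $m_3>0$ and finite fourth moment. Fix any $\delta>0$, any sufficiently large $N$, and any $\Theta_0$ with $D(\Theta_0,0)>0$. As $\sigma_0\to0$, the probability that the TRPO iterates converge prematurely tends to one.

*Proof.* Put $d=n+1$ and $Y=\xi\,(z,\ \tau(|z|^2-n))$. As $\sigma\to0$, uniformly in $\Theta$, the drift of $\log\sigma$ tends to $\tau h\,\mathbb E[g_y/|g|]$. Here $g=N^{-1/2}\sum_iY_i$, with $Y_i$ independent copies of $Y$.

The vector $Y$ is centered and has identity covariance. It has a density, since the Jacobian of $(\xi,z)\mapsto Y$ has modulus $\tau|\xi|^n(|z|^2+n)$. For such vectors with finite third moments $\kappa_{ijl}$, the Edgeworth expansion [3, Theorem 19.5] applies. It states that the law of $g$ is within $o(N^{-1/2})$ in total variation of the standard Gaussian law reweighted by
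$$1+\frac1{6\sqrt N}\sum_{i,j,l}\kappa_{ijl}H_{ijl},$$
where $H_{ijl}$ are the Hermite polynomials of degree three.

Let $Z\sim\mathcal N(0,I_d)$. By rotation invariance,
$$\mathbb E\big[H_{ijl}(Z)Z_y/|Z|\big]=\beta\,(I_{ij}I_{ly}+I_{il}I_{jy}+I_{jl}I_{iy})$$
for some $\beta$. Set $l=y$ and sum over $i=j$. Using $\mathbb E|Z|^3=(d+1)\mathbb E|Z|$, we obtain
$$(d+2)\beta=\frac1d\,\mathbb E\big[|Z|^3-(d+2)|Z|\big]=-\frac{\mathbb E|Z|}d.$$
Also $\sum_i\kappa_{iiy}=m_3\tau(2n+4)$. Therefore
$$\mathbb E\frac{g_y}{|g|}=-\frac{m_3\tau(n+2)\,\mathbb E|Z|}{d(d+2)\sqrt N}+o(N^{-1/2}),$$
which is negative for large $N$.

For such an $N$, the drift of $\log\sigma$ is below a negative constant for all small $\sigma$. The supermartingale argument of Theorem 3.8 then gives geometric decay of $\sigma_k$ and a path length of at most $H\sigma_0$, with any prescribed probability below one. Since $D$ is continuous, the limit is not stationary when $\sigma_0$ is small. ∎

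On the same problems $\Omega_\theta\equiv1$, so Theorem 3.7 applies to the joint rule. Solving the subproblem accurately therefore gives a guarantee that the linearized step lacks.

## 5. Conclusion

Sampling noise acts on a Gaussian trust region method as an entropy bonus or an entropy penalty, and the coefficient $\lambda$ says which. For the joint update it is a bonus on every problem exactly when the action dimension is at least four. For the alternating update it is always a bonus. This gives convergence guarantees from samples with no lower bound on the variance.

The analysis has limits. It treats one standard deviation and a linear mean, with independent samples, an exactly evaluated constraint and a fixed radius. Every step is accepted, so the ratio test of [17] and the line search of TRPO are not covered. The thresholds on $\delta$ and $N$ depend on the problem and are not explicit. Theorem 3.7 concerns stationarity in the mean and does not prevent the variance from becoming large. Diagonal covariances, where some coordinates may collapse before others, remain open.
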